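# On Differential Stability of Generalized Polyhedral Convex Programs with Perturbed Constraint Operators: A Characterization of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen, An, Huong, and Luan showed that the multiplier formula for the subdifferential of the optimal value function can fail for a generalized polyhedral convex program. We ask whether the failure disappears after an arbitrarily small norm perturbation of the surjective operator defining the equality constraints. Let the parameter space be a nonzero Hilbert space and the decision space be $L^p(0,1;U)$, where $1\le p<\infty$ and $U$ is any nonzero real Banach space. We prove that such perturbations can always restore the formula, simultaneously for all objectives carried by a given closed subspace, if and only if $p=2$ and $U$ is isomorphic to a Hilbert space. In that case an open dense set of operators works. In every other case there are a problem and an open set of operators on which the known lower estimates are generically strict. With a finite-dimensional parameter, the decision spaces $\ell_p$ and $c_0$ behave like Hilbert spaces. If the perturbation must also preserve the feasible directions and the abnormal multipliers of the equality constraints, then Hilbert spaces are singled out, up to isomorphism, among all Banach spaces.

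## 1 Introduction

A central formula of parametric convex optimization expresses the subdifferential of the optimal value function through the subdifferential of the objective and the coderivative of the constraint map. It says that every subgradient comes from a Lagrange multiplier. In infinite dimensions it is known under qualification conditions; see An and Yen [2] and Mordukhovich et al. [16].

For generalized polyhedral convex data and no qualification condition, An, Luan, and Yen [1] obtained upper and lower estimates. Recently, Yen, An, Huong, and Luan [19] proved that the upper estimates, which contain a weak$^*$ closure, are equalities. They also showed that the lower estimates, built from multipliers, can be strict. Their example uses two closed subspaces of a Hilbert space with a nonclosed sum.

In finite dimensions, failures of this kind are accidents of the data. Optimality conditions hold generically (Spingarn and Rockafellar [18]), and a generic linear image of a closed convex cone is closed (Borwein and Moors [3]). Our purpose is to decide whether the failure found in [19] is also an accident. We keep the objective fixed and perturb, in the operator norm, the operator defining the equality constraints.

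The answer depends on the space. In Hilbert spaces, in $\ell_p$ ($1\le p<\infty$), and in $c_0$, the formula holds for an open dense set of operators (Theorem 3.1). The main result, Theorem 4.1, settles the question for all the decision spaces $L^p(0,1;U)$, $1\le p<\infty$, used in continuous-time problems. Unless such a space is isomorphic to a Hilbert space, the phenomenon of [19] is generic on some open set of operators. A consequence (Corollary 4.1) is the following characterization, which to our knowledge is new:

> *A real Banach space $U$ is isomorphic to a Hilbert space if and only if, for any two closed subspaces $L,N$ of $L^2(0,1;U)$, there are automorphisms $S$ arbitrarily close to the identity such that $L+S(N)$ is closed.*

The positive result in Hilbert spaces rests on the classical density of one-sidedly invertible operators [7]. The negative result for $p\ne2$ uses the incomparability of $\ell_p$ and $\ell_2$. The difficulty lies at $p=2$, where every infinite-dimensional closed subspace may contain $\ell_2$. There we average sums of sparse independent random vectors over many scales. This gives norms that are almost Euclidean in low dimensions and still detect the geometry of $U$.

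That sums of independent variables generate Orlicz-type norms goes back to Bretagnolle and Dacunha-Castelle [4]. Locally almost Euclidean spaces appear in Johnson [8] and, inside Orlicz spaces, in de Rancourt and Kurka [5]. A different characterization of Hilbert spaces through subspaces and quotients of $\ell_2(U)$ is due to Mankiewicz and Tomczak-Jaegermann [14].

Section 2 collects definitions and quoted results. Section 3 treats generic exactness, and Section 4 proves the main theorem. Section 5 considers perturbations that preserve the optimal value function. Section 6 concludes.

## 2 Basic Definitions and Preliminaries

Unless stated otherwise, spaces are real Banach spaces, and operators are linear and bounded. *Hilbertian* means isomorphic to a Hilbert space. We put $Z=X\times Y$ and write $\mathcal S(Z,W)$ for the set of operators from $Z$ onto $W$. This set is open in the operator norm, so it is a Baire space. The indicator function of a set $C$ is $\delta_C$, and its normal cone is $N(\cdot\,;C)$. For a convex function $f$ finite at $z$, the singular subdifferential is $\partial^\infty f(z)=N(z;\operatorname{dom}f)$.

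A set is *polyhedral* if it is a finite intersection of closed half-spaces, and a function is polyhedral if its epigraph is. By [13, Theorem 3.2], the proper generalized polyhedral convex functions on $Z$ are the proper functions
$$\varphi=\psi+\delta_{z_0+L},$$
where $\psi$ is polyhedral and $L$ is a closed subspace. We then say that $\varphi$ is *carried by* $L$. A generalized polyhedral convex map $G:X\rightrightarrows Y$ has a graph of the form
$$\operatorname{gph}G=\{z\in C\mid Tz=w\},$$
with $C$ polyhedral, $w\in W$, and $T\in\mathcal S(Z,W)$. Surjectivity is no restriction, since $T$ can be taken to be a quotient map. We call $T$ the *constraint operator*.

Consider the problem
$$\min\{\varphi(x,y)\mid y\in G(x)\},\tag{$P_x$}$$
with optimal value $\mu(x)$ and solution set $M(x)$. Let $\bar z=(\bar x,\bar y)$, where $\mu(\bar x)\in\mathbb R$ and $\bar y\in M(\bar x)$. The coderivative of $G$ is
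$$D^*G(\bar z)(y^*)=\{x^*\mid (x^*,-y^*)\in N(\bar z;\operatorname{gph}G)\}.$$
Put
$$A_0=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar z)}\big\{x^*+D^*G(\bar z)(y^*)\big\}
=\big\{x^*\mid (x^*,0)\in\partial\varphi(\bar z)+N(\bar z;\operatorname{gph}G)\big\}.$$
Define $A_0^\infty$ in the same way with $\partial^\infty\varphi$. The weak$^*$ closures $A$ and $A^\infty$ of these two sets are the lower estimates of [1].

**Theorem 2.1** (See [19, Theorem 4.1]). *One has*
$$\partial\mu(\bar x)=\Big\{x^*\ \Big|\ (x^*,0)\in\overline{\partial\varphi(\bar z)+N(\bar z;\operatorname{gph}G)}^{\,w^*}\Big\},$$
*and the same formula holds with $\partial^\infty$ in place of $\partial$.*

We call the problem *exact* if $\partial\mu(\bar x)=A_0$ and $\partial^\infty\mu(\bar x)=A_0^\infty$ at every such $\bar z$. An operator $T\in\mathcal S(Z,W)$ is *exact on $L$* if every problem with constraint operator $T$ and objective carried by $L$ is exact.

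An operator is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. It is *lower semi-Fredholm* if its range has finite codimension, in which case the range is closed. It is *semi-Fredholm* if it is one or the other. These properties, and closedness of the range, are unaffected by adding finitely many dimensions to the domain or removing them.

**Theorem 2.2** (See [12, Sections 2.a and 2.c]).

(a) *The upper and the lower semi-Fredholm operators each form an open set that is stable under compact perturbations.*

(b) *If $R$ is not upper semi-Fredholm and $\varepsilon>0$, then the restriction of $R$ to some infinite-dimensional closed subspace is compact and has norm at most $\varepsilon$.*

(c) *Let $E$ be $c_0$ or $\ell_p$, $1\le p<\infty$. Every infinite-dimensional closed subspace of $E$ contains a copy of $E$ complemented in $E$. None of these spaces embeds in another.*

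Throughout, $(g_i)$ are independent standard Gaussian variables and $(r_i)$ are independent random signs. A space has *type 2* if $\mathbb E\|\sum g_iu_i\|^2\le K\sum\|u_i\|^2$ for some $K$ and all finite families $(u_i)$. It has *cotype 2* if the reverse inequality holds with some $K>0$. It *contains $\ell_1^n$ uniformly* if it has a subspace $\lambda$-isomorphic to $\ell_1^n$ for all $n$ and all $\lambda>1$.

**Theorem 2.3.**

(a) (Kwapień [11]) *A space of type 2 and cotype 2 is Hilbertian.*

(b) (Pisier [17]) *If $E$ does not contain $\ell_1^n$ uniformly and $E^*$ has cotype 2, then $E$ has type 2.*

(c) (Maurey [15]) *Every closed Hilbertian subspace of a space of type 2 is complemented.*

(d) (Gowers [6], Komorowski and Tomczak-Jaegermann [10]) *An infinite-dimensional space isomorphic to all its infinite-dimensional closed subspaces is isomorphic to $\ell_2$.*

For a finite-dimensional space $F$, let $d(F)$ be its Banach–Mazur distance to a Euclidean space. The parallelogram law gives
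$$\sum\|f_i\|^2\le d(F)^2\,\mathbb E\Big\|\sum r_if_i\Big\|^2\qquad(f_i\in F).\tag{2.1}$$
For a normed space $E$, let $c(E)$ be its Jordan–von Neumann constant, that is, the squared norm of the map
$$(u,v)\mapsto\Big(\frac{u+v}{\sqrt2},\frac{u-v}{\sqrt2}\Big)\quad\text{on }E\oplus_2E.$$
It does not increase on passing to subspaces, quotients, or duals. For an $\ell_2$-sum it is the supremum over the summands. Also $c(\ell_1^2)=2$, and $c(E)=1$ only for inner product spaces [9]. By compactness of the Banach–Mazur compacta, there is a nonincreasing sequence $\eta_n>0$ such that
$$c(E)\le1+\eta_n,\quad F\subset E,\quad \dim F\le n\quad\Longrightarrow\quad d(F)\le2.\tag{2.2}$$

The example in [19, Theorem 3.2] has $\dim X=1$, $\partial\mu(0)=\partial^\infty\mu(0)=X^*$, and $A=A^\infty=\{0\}$. It suggests the following question.

**Question 1.** *When is every problem exact for a generic constraint operator?*

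## 3 Solution to Question 1 for Finite-Dimensional Parameters

**Proposition 3.1.** *An operator $T\in\mathcal S(Z,W)$ is exact on $L$ if and only if $T(L)$ is closed.*

*Proof.* By the closed range theorem for $T|_L$ and the Hahn–Banach theorem, $T(L)$ is closed if and only if
$$L^\perp+T^*W^*=(L\cap\ker T)^\perp.\tag{3.1}$$
By [13, Theorems 4.14 and 4.17], each of the sets $\partial\varphi(\bar z)+N(\bar z;\operatorname{gph}G)$ and $\partial^\infty\varphi(\bar z)+N(\bar z;\operatorname{gph}G)$ is the sum of $L^\perp+T^*W^*$, a polytope, and a finitely generated cone. If (3.1) holds, these sums are weak$^*$ closed, as one sees in the quotient by the weak$^*$ closed subspace (3.1). Theorem 2.1 then gives exactness.

If (3.1) fails, take $z^*$ in its right-hand side and not in its left-hand side. For $\varphi=\delta_L-z^*$ and $\operatorname{gph}G=\ker T$, the objective vanishes on $L\cap\ker T$. Hence $0\in M(0)$ and $0\in\partial\mu(0)$, whereas $0\notin A_0$. $\square$

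**Theorem 3.1.** *Let $Z$ be Hilbertian, or isomorphic to $c_0$ or to $\ell_p$ with $1\le p<\infty$. For all $L$ and $W$, the operators $T$ with $T|_L$ semi-Fredholm form an open dense subset of $\mathcal S(Z,W)$. All of them are exact on $L$.*

*Proof.* Only density needs proof. Fix $T\in\mathcal S(Z,W)$ and put $R=T|_L$.

In the Hilbertian case, give $Z$ and $W$ Hilbert norms, and let $R=V|R|$ be the polar decomposition. For $\varepsilon>0$, the operator $R_\varepsilon=V(|R|+\varepsilon I)$ satisfies
$$\ker R_\varepsilon=\ker R,\qquad R_\varepsilon(L)=\overline{R(L)}.\tag{3.2}$$
Choose a partial isometry $V'$ that vanishes on $L\ominus\ker R$ and maps $\ker R$ either isometrically into, or onto, $W\ominus\overline{R(L)}$. Then $R_\varepsilon+\varepsilon V'$ is bounded below or surjective. The perturbation $\varepsilon(V+V')$ extends to $Z$ by orthogonal projection onto $L$.

In the other cases, suppose $R$ is not upper semi-Fredholm. Then $T$ is compact on an infinite-dimensional closed subspace $L_1\subset L$. By Theorem 2.2(c), some operator $S$ on $Z$ maps $L_1$ onto $Z$. For $\varepsilon>0$, the restriction of $T+\varepsilon TS$ to $L_1$ is a compact perturbation of a surjection. Thus $(T+\varepsilon TS)|_L$ is lower semi-Fredholm. $\square$

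Away from the semi-Fredholm operators, the behavior found in [19] is generic.

**Theorem 3.2.** *Let $L\subset Z$ be a closed subspace such that $X_0=\operatorname{pr}_X L$ has finite dimension $n\ge1$. Let $\mathcal U\subset\mathcal S(Z,W)$ be an open set on which $T|_L$ is never semi-Fredholm. Then, for all $T$ in a residual subset of $\mathcal U$, the problem with $\varphi=\delta_L$ and $\operatorname{gph}G=\ker T$ satisfies, at $\bar z=0$,*
$$\partial\mu(0)=\partial^\infty\mu(0)=X^*,\qquad A=A^\infty=X_0^\perp.\tag{3.3}$$

*Proof.* Here $\mu$ is the indicator function of $\operatorname{pr}_X(L\cap\ker T)$, and
$$A_0=A_0^\infty=\{x^*\mid(x^*,0)\in L^\perp+T^*W^*\}\supset X_0^\perp.$$

Fix $z^*\in Z^*$ and $k\in\mathbb N$. The set of $T\in\mathcal U$ such that $\|(z^*-T^*w^*)|_L\|<1/k$ for some $w^*$ is open. To see that it is dense, take $T\in\mathcal U$ and $\varepsilon>0$. Since $T|_L$ is not onto, there is a unit $w^*$ with $\|T^*w^*|_L\|<\varepsilon$. Extend this restriction to $u^*\in Z^*$ with $\|u^*\|<\varepsilon$. Choose $w_0$ with $\langle w^*,w_0\rangle=1$ and $\|w_0\|\le2$, and put
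$$T'=T+\langle\varepsilon z^*-u^*,\cdot\rangle w_0.$$
Then $\|T'-T\|\le2\varepsilon(1+\|z^*\|)$, and $T'^*(w^*/\varepsilon)=z^*$ on $L$. This proves density.

Consequently, $z^*$ vanishes on $L\cap\ker T$ for a residual set of $T$. Apply this to $z^*=(x_i^*,0)$, where $x_1^*,\dots,x_n^*$ separate the points of $X_0$. We get $\mu=\delta_{\{0\}}$ for a residual set of $T$.

Next, let $\mathcal F_k$ consist of the $T\in\mathcal U$ such that $x^*\circ\operatorname{pr}_X=T^*w^*$ on $L$ for some unit $x^*\in X_0^*$ and some $w^*$ with $\|w^*\|\le k$. By weak$^*$ compactness, $\mathcal F_k$ is closed in $\mathcal U$. Outside $\bigcup_k\mathcal F_k$ we have $A_0=X_0^\perp$. It remains to show that $\mathcal F_k$ has empty interior.

Let $T\in\mathcal U$ and $\varepsilon>0$. By Theorem 2.2(b), $T$ has norm at most $\varepsilon$ on some $n$-dimensional subspace of $L\cap(\{0\}\times Y)$. Take an Auerbach basis $(v_i)$ of that subspace, and vectors $z_i\in L$ whose projections form a basis of $X_0$. For small $t>0$, the vectors $l_i=v_i+tz_i$ satisfy $\|Tl_i\|\le2\varepsilon$ and have biorthogonal functionals $l_i^*\in Z^*$ of norm at most 2. The operator
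$$T'=T-\sum_{i=1}^n\langle l_i^*,\cdot\rangle Tl_i$$
is within $4n\varepsilon$ of $T$, and $\operatorname{pr}_X(L\cap\ker T')=X_0$. Therefore $T'\notin\mathcal F_k$. $\square$

**Corollary 3.1.** *Let $0<\dim X<\infty$. The following are equivalent.*

(a) *For all $W,\varphi,C,w$, the problem is exact for a residual set of $T\in\mathcal S(Z,W)$.*

(b) *For all $L$ and $W$, the operators with $T|_L$ semi-Fredholm are dense in $\mathcal S(Z,W)$.*

*Proof.* Proposition 3.1 and Theorem 2.2(a) show that (b) implies (a). If (b) fails for $L$, apply Theorem 3.2 to $L+(X\times\{0\})$. $\square$

## 4 Further Investigations in Spaces of Vector-Valued Functions

An operator can be exact on $L$ without being semi-Fredholm there. So the next question asks for less than genericity, and a negative answer is harder to obtain.

**Question 2.** *For which decision spaces $L^p(0,1;U)$ can every constraint operator be approximated by operators exact on a given subspace?*

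**Theorem 4.1.** *Let $X$ be a Hilbert space, $U\neq\{0\}$ a Banach space, $1\le p<\infty$, and $Y=L^p(0,1;U)$. The following are equivalent.*

(a) *$p=2$ and $U$ is Hilbertian.*

(b) *For all $L$ and $W$, the operators exact on $L$ contain an open dense subset of $\mathcal S(Z,W)$.*

(c) *For all $L$ and $W$, the operators exact on $L$ are dense in $\mathcal S(Z,W)$.*

*Moreover, suppose (a) fails. Let $X$ be any Banach space and $X_0\ne\{0\}$ a finite-dimensional subspace of it. Then there are $W$, a closed subspace $L$ with $\operatorname{pr}_XL=X_0$, and a nonempty open set $\mathcal U\subset\mathcal S(Z,W)$ containing no operator exact on $L$. For all $T$ in a residual subset of $\mathcal U$, the problem with $\varphi=\delta_L$ and $\operatorname{gph}G=\ker T$ satisfies (3.3).*

The proof uses a family of norms built from random sums. Call a random vector $\xi$ *simple* if it is symmetric, takes finitely many values, and satisfies $\|\xi\|=1$. Put
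$$\beta(\xi)=\mathbb E\|\gamma\|^2,$$
where $\gamma$ is the centered Gaussian vector with the covariance of $\xi$. If $\sum\|u_l\|^2=1$ and $\xi$ takes the values $\pm u_l/\|u_l\|$ with probability $\|u_l\|^2/2$ each, then $\beta(\xi)=\mathbb E\|\sum g_lu_l\|^2$. Hence a space has cotype 2 exactly when $\inf_\xi\beta(\xi)>0$.

Let $(\xi_i)$ be copies of $\xi$ and let $(\chi_i)$ be $\{0,1\}$-valued variables of mean $\theta$, all independent. For a finitely supported real sequence $a$, with Euclidean norm $|a|$, and a finite set $\Theta\subset(0,1)$, define
$$R_\theta a=\theta^{-1/2}\sum_i a_i\chi_i\xi_i,\qquad 
\|a\|_{\xi,\Theta}^2=\frac1{\#\Theta}\sum_{\theta\in\Theta}\mathbb E\|R_\theta a\|^2 .$$
The unit vectors $e_i$ have norm one.

**Lemma 4.1.** *Let finitely many simple vectors, possibly in different spaces, and numbers $\eta>0$, $0<\tau\le1$ be given. There exist a finite set $\Theta\subset(0,1)$, a number $\tau'\in(0,\tau)$, and a function $h:[0,1]\to[0,1]$, equal to 1 on $[0,\tau']$ and to 0 on $(\tau,1]$, with the following property. For each given $\xi$, the norm $\|\cdot\|_{\xi,\Theta}$ has Jordan–von Neumann constant at most $1+\eta$, and*
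$$\tfrac12\|a\|_{\xi,\Theta}^2\le\sum_i\big[1+(\beta(\xi)-1)h(a_i^2)\big]a_i^2\le2\|a\|_{\xi,\Theta}^2\qquad\text{whenever }|a|=1.\tag{4.1}$$

*Proof.* We treat one vector $\xi$, since the parameters below can be chosen in common for finitely many. Write $\beta=\beta(\xi)$. On the span of the values of $\xi$, take a Euclidean norm with $|u|_0\le\|u\|\le K|u|_0$. Orthogonality gives
$$K^{-2}|a|^2\le\mathbb E\|R_\theta a\|^2\le K^2|a|^2.\tag{4.2}$$

*Step 1.* We claim that for each $\varepsilon>0$ there is $\sigma\in(0,1)$ with the following property. If $b,b'$ have disjoint supports, $|b|,|b'|\le1$, $\theta\,\#\operatorname{supp}b\le\sigma$, and $\|b'\|_\infty^2\le\sigma\theta$, then
$$\big|\,\mathbb E\|R_\theta(b+b')\|^2-|b|^2-\beta|b'|^2\big|\le\varepsilon.\tag{4.3}$$
It suffices to show that the left-hand side tends to zero along every sequence of such data with $\sigma\to0$ and $|b'|\to t$.

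The summands of $R_\theta b'$ are independent, centered, and bounded by $\sqrt\sigma$. Their total covariance is that of $|b'|\gamma$. By Lindeberg's theorem, $R_\theta b'\to t\gamma$ in law. The second moments in $|\cdot|_0$ converge too, so the squared norms are uniformly integrable. Hence $\mathbb E\|R_\theta b'\|^2\to\beta t^2$.

Let $\nu=\sum_{i\in\operatorname{supp}b}\chi_i$. Then $\mathbb P(\nu\ge1)\le\sigma$, and $\mathbb P(\chi_i=1,\ \nu\ge2)\le\theta\sigma$ for $i\in\operatorname{supp}b$. Conditioning on $(\chi_i)$ gives
$$(1-\sigma)|b|^2\le\mathbb E\big[1_{\nu=1}\|R_\theta b\|^2\big]\le|b|^2,\qquad 
\mathbb E\big[1_{\nu\ge2}\|R_\theta b\|^2\big]\le K^2\sigma.$$
By independence, $\mathbb E[1_{\nu\ge1}\|R_\theta b'\|^2]\le K^2\sigma$. Since $R_\theta b$ and $1_{\nu=0}R_\theta b'$ live on disjoint events, the claim follows.

*Step 2.* Put $\varepsilon=\min(1,\eta)/(8K^2)$, take the corresponding $\sigma$, and choose $m$ with $3K^2/\sqrt m\le\varepsilon$. Set
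$$\theta_j=\tau\sigma^{2j-1},\qquad\Theta=\{\theta_1,\dots,\theta_m\},\qquad\tau'=\tau\sigma^{2m},$$
$$h(t)=\tfrac1m\#\{j\in\{1,\dots,m\}\mid t\le\tau\sigma^{2j}\}.$$

Let $s_i\ge0$ with $\sum s_i\le1$, and let $v$ be finitely supported with $v_i^2\le s_i$. For each $j$, split the indices into three groups:
$$s_i>\tau\sigma^{2j-2},\qquad \tau\sigma^{2j}<s_i\le\tau\sigma^{2j-2},\qquad s_i\le\tau\sigma^{2j}.$$
The restrictions of $v$ to the first and third groups satisfy the hypotheses of Step 1 with $\theta=\theta_j$. Let $\rho_j$ be the sum of the $s_i$ over the middle group. By (4.2), deleting that group changes $\mathbb E\|R_{\theta_j}v\|^2$ by at most $2K^2\sqrt{\rho_j}$. So (4.3) gives
$$\Big|\,\mathbb E\|R_{\theta_j}v\|^2-|v|^2-(\beta-1)\sum_{s_i\le\tau\sigma^{2j}}v_i^2\Big|\le\varepsilon+3K^2\sqrt{\rho_j}.$$
The middle groups for different $j$ are disjoint, so $\sum_j\rho_j\le1$. Averaging over $j$ yields
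$$\Big|\,\|v\|_{\xi,\Theta}^2-\sum_i\big[1+(\beta-1)h(s_i)\big]v_i^2\Big|\le2\varepsilon.\tag{4.4}$$

Taking $v=a$ and $s_i=a_i^2$, and using (4.2), we obtain (4.1). Finally, let $|a|^2+|a'|^2=1$ and $s_i=a_i^2+a_i'^2$. Then (4.4) applies to all four vectors $a$, $a'$, $(a\pm a')/\sqrt2$ with the same quadratic form. The parallelogram law for that form and (4.2) bound the Jordan–von Neumann constant by $1+8\varepsilon K^2\le1+\eta$. $\square$

These norms are realized in $\ell_2(U)$ and its dual as follows. For $N\in\mathbb N$, choose $\theta\in\Theta$ uniformly at random, and then choose $(\chi_i,\xi_i)_{i\le N}$. This defines a finite probability space $\Omega$. If $\xi$ has values in $U$, then $a\mapsto R_\theta a$ is an isometry
$$S_{\xi,\Theta}:(\mathbb R^N,\|\cdot\|_{\xi,\Theta})\to L^2(\Omega;U).$$
An $\ell_2$-sum of a sequence of such spaces $L^2(\Omega;U)$ is isometric to $\ell_2(U)$. Its dual $\ell_2(U^*)$ is the $\ell_2$-sum of the spaces $L^2(\Omega;U^*)$.

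A simple vector in one of the spaces $U,U^*$ has a *partner* in the other: a simple vector that is an odd function of it and whose pairing with it is always at least $1/2$. For partners $\xi,\zeta$, let $\kappa\in[1/2,1]$ be the mean of the pairing. Using independent copies of the pair $(\xi,\zeta)$ and the same $\chi_i$, we have
$$\langle S_{\zeta,\Theta}b,S_{\xi,\Theta}a\rangle=\kappa\sum_i a_ib_i,\qquad \beta(\xi)\beta(\zeta)\ge\kappa^2\ge\tfrac14.\tag{4.5}$$
The second relation is the Cauchy–Schwarz inequality for the Gaussian pair with the covariance of $(\xi,\zeta)$.

**Proposition 4.1.** *If $U$ is not Hilbertian, there are a closed subspace $L_0\subset\ell_2(U)$, a space $W$, and $T_0\in\mathcal S(\ell_2(U),W)$ such that $T(L_0)$ is nonclosed for every $T$ in a neighborhood of $T_0$.*

*Proof.* We construct reflexive spaces $E,F$ and isomorphic embeddings $J:E\to\ell_2(U)$ and $J':F\to\ell_2(U^*)$. We then set
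$$L_0=J(E),\qquad W=F^*,\qquad\langle T_0z,f\rangle=\langle J'f,z\rangle.$$
The operator $T_0$ is onto because $T_0^*=J'$ is bounded below.

**Case 1: one of $U,U^*$ fails to have cotype 2.** Call that space $U_1$ and the other $U_2$.

*Construction.* We define finite-dimensional spaces $P_k,Q_k$ inductively, starting with $N_0=1$. At stage $k$, with the index $k$ mostly suppressed, put
$$D=\max\{1,d(P_j),d(Q_j)\mid j<k\}$$
and make the following choices in order.

1. Take a simple $\zeta$ in $U_1$ with $\alpha:=\beta(\zeta)\le1/(4kD^4)$, and a partner $\xi$ in $U_2$. By (4.5), $\beta:=\beta(\xi)\ge1$.
2. Apply Lemma 4.1 to $\xi$ and $\zeta$ with $\tau=1$ and $\eta=\eta_{N_{k-1}}$. Call the output $\Theta_1,\tau_1,h_1$.
3. Take an integer $n=n_k\ge\max\{N_{k-1},\,10^4\beta/(\alpha\tau_1)^2\}$.
4. Apply Lemma 4.1 to $\zeta$ with $\tau=\tau_1$ and $\eta=\eta_n$. Call the output $\Theta_2,\tau_2,h_2$.
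5. Take an integer $N=N_k\ge\max\{n,1/\tau_2\}$, and put
$$P_k=(\mathbb R^N,\|\cdot\|_{\xi,\Theta_1}),\qquad Q_k=(\mathbb R^N,\|\cdot\|_{\zeta,\Theta_2}).$$

Since $h_2\le h_1$ and $\alpha<1$, (4.1) gives
$$\|b\|_{\zeta,\Theta_1}\le2\|b\|_{Q_k},\qquad\|b\|_{Q_k}^2\le2|b|^2,\qquad\Big\|\sum_{i=1}^N\pm e_i\Big\|_{Q_k}^2\le2\alpha N.\tag{4.6}$$
It also gives
$$\frac{|u|^2}{2\beta}\le\|u\|_{P_k^*}^2\le\frac{2|u|^2}{\beta}+\frac{2\|u\|_\infty^2}{\tau_1}.\tag{4.7}$$
The left inequality is dual to $\|a\|_{P_k}^2\le2\beta|a|^2$. For the right one, let $|a|=1$ and write $a=a'+a''$, where $a'$ consists of the coordinates with $a_i^2>\tau_1$. There are at most $1/\tau_1$ of them, so
$$|\langle u,a\rangle|\le\tau_1^{-1/2}\|u\|_\infty|a'|+|u|\,|a''|.$$
By (4.1), $|a'|^2+\beta|a''|^2\le2\|a\|_{P_k}^2$. The Cauchy–Schwarz inequality now gives (4.7).

Let $P$ and $Q$ be the $\ell_2$-sums of the $P_k$ and of the $Q_k$. The maps defined on the $k$-th summands by
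$$a\mapsto(S_{\xi,\Theta_1}a,\,0),\qquad b\mapsto(S_{\zeta,\Theta_1}b,\,S_{\zeta,\Theta_2}b)$$
embed $P$ in $\ell_2(U_2)$ and, by (4.6), $Q$ in $\ell_2(U_1)$. By (4.5), their pairing is given by the operator $V_0:Q\to P^*$ that equals $\kappa_k$ times the identity matrix on the $k$-th summand. By (4.6), $\|V_0\|\le2$.

If $U_1=U$, take $E=Q$ and $F=P$, so that $T_0J=V_0$. Otherwise take $E=P$ and $F=Q$, so that $T_0J=V_0^*$. By reflexivity and the closed range theorem, it suffices in both cases to prove that no $V:Q\to P^*$ with $\|V-V_0\|\le1/4$ has closed range.

*Nonclosedness.* Suppose that such a $V$ has closed range. Then $\|V\|\le3$, and $V(Q)$ is $\Lambda$-isomorphic to a quotient of $Q$ for some $\Lambda$. Fix $k$. Replacing the first $k-1$ summands of $Q$ by Euclidean spaces distorts its norm by at most $D$ and makes its Jordan–von Neumann constant at most $1+\eta_n$. By (2.2),
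$$d(F_0)\le2\Lambda D\quad\text{for every subspace }F_0\subset V(Q)\text{ with }\dim F_0\le n.\tag{4.8}$$
Likewise, let $H$ be the $\ell_2$-sum of the $P_j^*$ with $j\ne k$. Every subspace of $H$ of dimension at most $N$ has $d\le2D$.

Let $e_1,\dots,e_N$ be the unit vectors of $Q_k$, and write
$$f_i=Ve_i=(u_i,v_i)\in P_k^*\oplus_2H.$$
Then $\|f_i\|\ge\kappa_k-1/4\ge1/4$. On the span of the $v_i$, choose a Euclidean norm with $|v|_H\le\|v\|\le2D|v|_H$. Put
$$t_i=\frac{|u_i|^2}{2\beta}+|v_i|_H^2.$$
By (4.6) and (4.7),
$$\sum_{i=1}^Nt_i\le\mathbb E\Big\|\sum_{i=1}^Nr_if_i\Big\|^2\le18\alpha N.$$
So there is a set $I$ of $n$ indices with $\sum_{i\in I}t_i\le18\alpha n$.

For each coordinate $j$ and all $b\in\mathbb R^N$, we have
$$\Big|\sum_ib_iu_i(j)\Big|\le3\|b\|_{Q_k}\le\sqrt{18}\,|b|.$$
Hence $\sum_iu_i(j)^2\le18$. For the random vector $u=\sum_{i\in I}r_iu_i$, it follows that
$$\mathbb E\|u\|_\infty^4\le3\sum_j\Big(\sum_{i\in I}u_i(j)^2\Big)^2\le54\sum_{i\in I}|u_i|^2\le54\cdot36\,\alpha\beta n\le486\,\beta n.$$
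By the choice of $n$, this gives $2\mathbb E\|u\|_\infty^2/\tau_1\le45\sqrt{\beta n}/\tau_1\le\alpha n$. Now (4.7) yields
$$\mathbb E\Big\|\sum_{i\in I}r_if_i\Big\|^2\le4D^2\sum_{i\in I}t_i+\alpha n\le73D^2\alpha n.$$
By (2.1) and (4.8), the left-hand side is at least $n/(64\Lambda^2D^2)$. Therefore
$$1\le64\cdot73\,\Lambda^2D^4\alpha\le1168\,\Lambda^2/k,$$
which is false for large $k$.

**Case 2: both $U$ and $U^*$ have cotype 2.** By Theorem 2.3(a) and (b), $U$ contains $\ell_1^n$ uniformly.

*Construction.* For each $k$, let $\Delta=\{-1,1\}^k$ with the uniform measure and coordinate functions $\pi_l$. Take $\iota:L^1(\Delta)\to U$ with $\|f\|_1\le\|\iota f\|\le2\|f\|_1$. Normalize to get unit vectors $u_l=\lambda_l\iota\pi_l$, where $1/2\le\lambda_l\le1$. Let $\xi$ be uniform on $\{\pm u_1,\dots,\pm u_k\}$, and let $\zeta$ be a partner.

Since $\|\iota f\|\le2\|f\|_2$, we have $\beta(\xi)\le4$. Cotype 2 of $U$ bounds $\beta(\xi)$ away from zero independently of $k$. Apply Lemma 4.1 to $\xi$ and $\zeta$ with $\tau=1$ and $\eta=1/2$, obtaining $\Theta$.

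On the associated probability space $\Omega$, put
$$\Gamma_l=\{i\le N\mid\chi_i=1,\ \xi_i=\pm u_l\},\qquad m=\max_{l\le k}\#\Gamma_l.$$
By the law of large numbers, we can fix $N=N_k$ with $\mathbb E(m/\theta)\le2N/k$. Let $E$ and $F$ be the $\ell_2$-sums, over $k$, of the spaces $(\mathbb R^N,\|\cdot\|_{\xi,\Theta})$ and $(\mathbb R^N,\|\cdot\|_{\zeta,\Theta})$. Let $J$ and $J'$ be the isometries given on the summands by $S_{\xi,\Theta}$ and $S_{\zeta,\Theta}$.

By (4.1) and the bounds on $\beta(\xi)$, the space $E$ is Hilbertian. The space $F$ has cotype 2, since it embeds in $\ell_2(U^*)$. As $c(F^*)\le3/2$, the space $W=F^*$ does not contain $\ell_1^n$ uniformly. So $W$ has type 2 by Theorem 2.3(b).

*An inequality.* For the unit vectors $e_i$ of the $k$-th summand of $E$ and any $f_1,\dots,f_N\in\ell_2(U^*)$, we claim that
$$\sum_{i=1}^N\langle f_i,Je_i\rangle\le3\sqrt{2N/k}\,\Big(\mathbb E\Big\|\sum_{i=1}^Ng_if_i\Big\|^2\Big)^{1/2}.\tag{4.9}$$
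First, for $u_1^*,\dots,u_k^*\in U^*$,
$$\sum_l\langle u_l^*,u_l\rangle=\int_\Delta\sum_l\lambda_lt_l\,(\iota^*u_l^*)(t)\,dt\le2\,\mathbb E\Big\|\sum_l\lambda_lr_lu_l^*\Big\|\le3\,\mathbb E\Big\|\sum_l\lambda_lg_lu_l^*\Big\|.\tag{4.10}$$
The last step is Jensen's inequality, with $\mathbb E|g_l|=\sqrt{2/\pi}$.

By projection, we may assume $f_i\in L^2(\Omega;U^*)$. At $\omega\in\Omega$, apply (4.10) to $u_l^*=\sum_{i\in\Gamma_l}\pm f_i(\omega)$, with the signs in $\xi_i=\pm u_l$. The sets $\Gamma_l$ are disjoint and have at most $m$ elements. So the covariance of $\sum\lambda_lg_lu_l^*$ is at most that of $\sqrt m\sum g_if_i(\omega)$. The second Gaussian vector is then, in law, the first plus an independent centered one. Jensen's inequality gives
$$\sum_i\langle f_i(\omega),(Je_i)(\omega)\rangle\le3\sqrt{m/\theta}\;\mathbb E_g\Big\|\sum_ig_if_i(\omega)\Big\|.$$
Integrating over $\Omega$ and using the Cauchy–Schwarz inequality proves (4.9).

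*Nonclosedness.* Suppose $\|T-T_0\|\le1/4$ and $T(L_0)$ is closed. Then $T(L_0)$ is Hilbertian, so Theorem 2.3(c) provides a projection $\Pi$ of $W$ onto it. Let $e_i'$ be the unit vectors of the $k$-th summand of $F=W^*$, and put $f_i=(\Pi T)^*e_i'$.

Since $(\Pi T)^*$ factors through a Hilbert space, $\mathbb E\|\sum g_if_i\|^2\le\Lambda^2N$ with $\Lambda$ independent of $k$. By (4.5),
$$\langle f_i,Je_i\rangle=\langle e_i',TJe_i\rangle\ge\kappa_k-\tfrac14\ge\tfrac14.$$
Thus (4.9) gives $1/4\le3\Lambda\sqrt{2/k}$, which is false for large $k$. $\square$

*Proof of Theorem 4.1.* Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose (a) fails. We first find a space $Y_0$, isomorphic to a complemented subspace of $Y$, for which the conclusion of Proposition 4.1 holds in place of $\ell_2(U)$.

If $p=2$, take $Y_0=\ell_2(U)$. It is complemented in $Y$ by averaging over a sequence of disjoint intervals.

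If $1<p<\infty$ and $p\ne2$, then $L^p(0,1)$, and hence $Y$, contains a complemented copy of $\ell_p\times\ell_2$. It is spanned by disjoint indicators on one half of the interval and Rademacher functions on the other. Write it as $Y_0=\ell_r\times\ell_s$ with $1<r<s<\infty$. Put $L_0=\ell_r\times\{0\}$ and $T_0(a,b)=a+b\in\ell_s$. For $T$ near $T_0$, the vectors $T(e_n,0)$ are weakly null and have norm at least $1/2$. So $T(L_0)$ is infinite-dimensional. If it were closed, Theorem 2.2(c) would give a surjection of $\ell_r$ onto $\ell_s$. Its adjoint would embed $\ell_s^*$ in $\ell_r^*$, which is impossible.

If $p=1$, take $Y_0=L^1(0,1)$, and let $L_0\cong\ell_2$ be the closed span of the Rademacher functions. Let $T_0:Y_0\to c_0$ assign to a function its Rademacher coefficients. It is onto, since its adjoint is an isometry. As before, $T(L_0)$ is infinite-dimensional for $T$ near $T_0$. It cannot be closed, because $\ell_2$ does not embed in $c_0$.

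In each case, extend $T_0$ to $Z$ by composing it with a projection onto $\{0\}\times Y_0$. Put $L=X_0\times L_0$ for any finite-dimensional subspace $X_0\subset X$. Then $T(L)$ is nonclosed for all $T$ in an open neighborhood $\mathcal U$ of this extension. By Proposition 3.1, no operator in $\mathcal U$ is exact on $L$, so (c) fails. When $X_0\ne\{0\}$, Theorem 3.2 gives the last assertion. $\square$

**Corollary 4.1.** *A Banach space $U$ is Hilbertian if and only if, for all closed subspaces $L,N$ of $L^2(0,1;U)$, there are automorphisms $S$ arbitrarily close to the identity with $L+S(N)$ closed.*

*Proof.* If $T$ is a surjection with kernel $N$, then $L+S(N)$ is closed exactly when $TS^{-1}(L)$ is closed. So the stated property implies Theorem 4.1(c) with $X=\{0\}$, and $U$ is Hilbertian.

Conversely, if $U$ is Hilbertian, then $T$ has a right inverse $R$. Every $T'$ near $T$ then equals $TS^{-1}$ with $S^{-1}=I+R(T'-T)$, and Theorem 3.1 applies. $\square$

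## 5 Differential Stability under Perturbations Preserving the Optimal Value Function

A generic perturbation may change $\mu$. Suppose instead that $\varphi$ is carried by $L$, that $z_0\in\operatorname{dom}\varphi\cap\operatorname{gph}G$, and that
$$L\cap\ker T'=L\cap\ker T,\qquad T'(L)^\perp=T(L)^\perp.\tag{5.1}$$
By the first equality, replacing $Tz=w$ with $T'z=T'z_0$ leaves $\operatorname{dom}\varphi\cap\operatorname{gph}G$ unchanged, and hence also $\mu$. If $T'$ is exact on $L$, the new description therefore gives the subdifferentials of the original optimal value function, without closure, wherever the optimal value is finite and attained. The second equality says that the abnormal multipliers, namely the $w^*$ with $T^*w^*\in L^\perp$, are also unchanged.

**Theorem 5.1.** *For arbitrary Banach spaces $X$ and $Y$, the following are equivalent.*

(a) *$Z=X\times Y$ is Hilbertian.*

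(b) *For all $L$ and $W$, every $T\in\mathcal S(Z,W)$ is a norm limit of operators $T'$ that are exact on $L$ and satisfy (5.1).*

*Proof.* If (a) holds, extend the perturbation $R_\varepsilon-R$ from (3.2) by orthogonal projection onto $L$, and use Proposition 3.1.

Suppose (b) holds and $Z$ is not Hilbertian. No closed subspace of finite codimension is Hilbertian. By Theorem 2.3(a), each such subspace contains finite-dimensional spaces $F$ with $d(F)$ arbitrarily large. So we can choose inductively finite-dimensional spaces $F_k$ and linearly independent $z_k^*\in Z^*$ such that
$$d(F_k)\ge k,\qquad F_k\subset\bigcap_{j<k}\ker z_j^*,\qquad F_1+\dots+F_k\subset\ker z_k^*.$$
The closed span $L$ of the $F_k$ is separable, is not Hilbertian, and has infinite codimension. Let $q:Z\to W=Z/L$ be the quotient map.

Take any separable infinite-dimensional closed subspace $W_0\subset W$. Choose Markushevich bases $(l_n,l_n^*)$ of $L$ and $(w_n,w_n^*)$ of $W_0$ [12, Section 1.f], and extend each $l_n^*$ to $Z$. For sufficiently small $t_n>0$, the operator
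$$T=q+\sum_nt_n\langle l_n^*,\cdot\rangle w_n$$
is surjective. Its restriction to $L$ is injective and has dense range in $W_0$. By (b) and Proposition 3.1, some $T'$ maps $L$ isomorphically onto $W_0$.

Thus all such subspaces $W_0$ are isomorphic to $L$. In particular, each is isomorphic to all its infinite-dimensional closed subspaces. Theorem 2.3(d) gives $L\cong\ell_2$, a contradiction. $\square$

## 6 Conclusions

In a Hilbert space, the failure of the multiplier formula discovered in [19] can be removed by an arbitrarily small change of the constraint data, even without changing the optimal value function. In every non-Hilbertian decision space $L^p(0,1;U)$ with $1\le p<\infty$, there is an open set of constraint operators on which the failure is generic. The spaces $\ell_p$ and $c_0$ show that this dichotomy does not extend to all Banach spaces, although the stronger requirement (5.1) does characterize Hilbertian spaces in general.

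We have not treated $p=\infty$, or arbitrary perturbations of $L$ in the gap metric. A structural description of all Banach spaces in which exact operators are dense is also left open.

## References

1. An, D.T.V., Luan, N.N., Yen, N.D.: Differential stability in convex optimization via generalized polyhedrality. Vietnam J. Math., doi:10.1007/s10013-024-00721-y
2. An, D.T.V., Yen, N.D.: Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. 94, 108–128 (2015)
3. Borwein, J.M., Moors, W.B.: Stability of closedness of convex cones under linear mappings. J. Convex Anal. 16, 699–705 (2009)
4. Bretagnolle, J., Dacunha-Castelle, D.: Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. Ann. Sci. École Norm. Sup. 2, 437–480 (1969)
5. de Rancourt, N., Kurka, O.: The ergodicity of Orlicz sequence spaces. Preprint (2025)
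6. Gowers, W.T.: An infinite Ramsey theorem and some Banach-space dichotomies. Ann. of Math. 156, 797–833 (2002)
7. Halmos, P.R.: A Hilbert Space Problem Book, 2nd edn. Springer (1982)
8. Johnson, W.B.: Banach spaces all of whose subspaces have the approximation property. In: Special Topics of Applied Mathematics, pp. 15–26. North-Holland (1980)
9. Jordan, P., von Neumann, J.: On inner products in linear, metric spaces. Ann. of Math. 36, 719–723 (1935)
10. Komorowski, R.A., Tomczak-Jaegermann, N.: Banach spaces without local unconditional structure. Israel J. Math. 89, 205–226 (1995); erratum 105, 85–92 (1998)
11. Kwapień, S.: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math. 44, 583–595 (1972)
12. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer (1977)
13. Luan, N.N., Yao, J.-C., Yen, N.D.: On some generalized polyhedral convex constructions. Numer. Funct. Anal. Optim. 39, 537–570 (2018)
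14. Mankiewicz, P., Tomczak-Jaegermann, N.: Schauder bases in quotients of subspaces of $\ell_2(X)$. Amer. J. Math. 116, 1341–1363 (1994)
15. Maurey, B.: Un théorème de prolongement. C. R. Acad. Sci. Paris Sér. A 279, 329–332 (1974)
16. Mordukhovich, B.S., Nam, N.M., Rector, R.B., Tran, T.: Variational geometric approach to generalized differential and conjugate calculi in convex analysis. Set-Valued Var. Anal. 25, 731–755 (2017)
17. Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. 115, 375–392 (1982)
18. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425–430 (1979)
19. Yen, N.D., An, D.T.V., Huong, V.T., Luan, N.N.: On differential stability of a class of convex optimization problems. arXiv:2412.11996 (2024)
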